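\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Tgt}{\mathsf{Tgt}}
\newcommand{\Len}{\mathsf{Len}}
\newcommand{\Drift}{\mathsf{Drift}}
\newcommand{\Ext}{\mathsf{Ext}}

\title{\textbf{Catalogue Selection Under Bounded Updates:\\ Logarithmic Mean Stretch for de Bruijn Indices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A catalogue is a binary string that contains every $N$-bit word. A learner can retain such a word as the binary offset of one designated occurrence, and acquiring a new bit then changes some digits of that offset. We determine within constant factors the least mean number of changed digits, averaged uniformly over the edges of the content cube. For catalogue length $\lambda2^N$, anywhere from the de Bruijn minimum to $N2^N$, it is $\Theta(\log(2N/\lambda))$. Every de Bruijn sequence therefore costs $\Omega(\log N)$ changed digits on average, and we construct one that costs $O(\log N)$. The lexicographically least de Bruijn sequence costs $\Theta(N)$, although our construction reorders only an $O(N^{-3})$ fraction of its necklaces. When $N$ is a power of two, a catalogue of length $8\cdot2^N$ also admits a worst-case bound of $O(\log^5N)$ changed digits.
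\end{abstract}

\section{The cost of selecting from a short catalogue}

The main result is a tradeoff between the length of a fixed catalogue and the cost of moving a pointer into it. Listing all $N$-bit words separately takes $N2^N$ bits. Overlapping them reduces the length to $2^N+N-1$ (de Bruijn, 1946). We prove that when overlap saves a factor $R$, changing one bit of the selected word must change $\Omega(\log 2R)$ digits of its binary offset on average. This order is attained at every feasible $R\ge1$, including the exact minimum length.

A small case shows what is being counted. The string $0001011100$ contains each three-bit word once. A learner holding $000$ stores offset $0$. When evidence sets the first bit, its content becomes $100$, which has offset $7$, so all three stored digits change. A table with one four-bit slot per word would change a single digit, but would occupy $32$ bits.

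The question comes from Wu's (2026) comparison between selecting a representation and constructing one. There, an index that changes one bit per acquired fact must be a coordinate description (Corollary~6.2), while a random $N$-bit index changes about $N/2$ bits on average (Theorem~6.3). The concrete selector in that article copies a window from a fixed string (Appendix~F). For the lexicographically least de Bruijn sequence and $4\le N\le14$, Wu computes a worst case of $N$ changed bits and irregular means, and claims no asymptotic law (Section~6.3). Those results leave the best mean cost of a shortest catalogue anywhere between a constant and $N$. We show that it is logarithmic, and that the lexicographic sequence is linear.

\subsection{Contribution and relation to earlier work}

We answer four questions.
\begin{enumerate}[itemsep=3pt]
\item \emph{What does overlap cost?} Theorem~\ref{thm:curve} gives the optimal mean stretch at every length, within constant factors.
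\item \emph{Is the bound attained with no spare position?} Theorem~\ref{thm:debruijn} constructs a de Bruijn sequence with mean stretch $O(\log N)$.
\item \emph{How does the classical sequence compare?} Theorem~\ref{thm:lex} shows that its mean stretch is $\Theta(N)$.
\item \emph{Can every update be cheap?} Theorem~\ref{thm:worst} gives a polylogarithmic worst case at length $8\cdot2^N$, for $N$ a power of two.
\end{enumerate}

The closest lower bounds concern embeddings into $L_1$. Khot and Naor (2006, Theorem~3.8) use the theorem of Kahn, Kalai, and Linial (1988) to obtain a logarithmic bound for maps invariant under a transitive group of coordinate permutations. Their Lemma~4.4 observes that a junta is independent of most of its cyclic shifts, and Krauthgamer and Rabani (2009) sharpen the resulting bound for edit distance. We borrow that observation. The new difficulty is that the catalogue chooses the letters that enter a sliding window. A boundary coordinate can affect every offset digit while adding only a constant to the mean stretch, so rotation invariance cannot be assumed. We handle these letters by conditioning on them.

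Work on positions in de Bruijn sequences has concentrated on computing them efficiently (Mitchell, Etzion, \& Paterson, 1996; Kociumaka, Radoszewski, \& Rytter, 2016). Stretch has been studied for bijections between the cube and its dense subsets (Benjamini, Cohen, \& Shinkar, 2016; Boczkowski \& Shinkar, 2019), where no overlap constraint is present. We know of no earlier sublinear upper bound, or unbounded lower bound, for the mean stretch of a de Bruijn index. Table~\ref{tab:tools} lists the tools we take from elsewhere.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.31\linewidth}>{\raggedright\arraybackslash}p{.33\linewidth}>{\raggedright\arraybackslash}p{.29\linewidth}@{}}
\toprule
Existing tool & Step added here & Conclusion\\
\midrule
Junta approximation, Shearer's inequality & Shifts whose entering letters are chosen by the catalogue & Lower bound at every length\\
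\addlinespace
Necklace concatenation, finite-precision ranking & Deferring necklaces so that true offsets follow a rounded rank & Logarithmic mean at minimum length\\
\addlinespace
Lyndon words & Counting offset differences & Linear mean in lexicographic order\\
\addlinespace
Period halving, memoryless assignment & A rotation-invariant summary with balanced packing & Polylogarithmic worst case for $N=2^d$\\
\bottomrule
\end{tabular}
\caption{Borrowed tools and the conclusions derived from them.}
\label{tab:tools}
\end{table}

\subsection{Scope of the claims}

The retained state is an offset in ordinary binary, and each content has one designated offset. At minimum length the designation is automatic, because each word occurs once. For longer catalogues it excludes learners that choose an occurrence according to their history. We charge only digits that differ before and after an update; reads and computation are unrestricted. All means are uniform over cube edges.

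\section{Catalogues, indices, and necklaces}

\subsection{The quantities being charged}

A \emph{catalogue} of order $N$ is a binary string $B_0B_1\cdots$ containing every $x\in\bits^N$ as a window. An \emph{index} for it is a map $P$ with
\[
 B_{P(x)}B_{P(x)+1}\cdots B_{P(x)+N-1}=x .
\]
Every index is injective. For nonnegative integers, $d_H$ counts differing binary digits. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. The \emph{mean stretch} and \emph{worst-case stretch} are
\[
 \Str(P)=\E\,d_H\bigl(P(X),P(X^{\oplus I})\bigr),\qquad
 U(P)=\max_{x,i}d_H\bigl(P(x),P(x^{\oplus i})\bigr),
\]
where $X\in\bits^N$ and $I\in[N]$ are independent and uniform. Thus $1\le\Str(P)\le U(P)$. Write $\Str^*(N,L)$ for the least mean stretch among indices of catalogues of length at most $L$. Logarithms have base two, and $h_2$ is binary entropy.

The de Bruijn graph has the $(N-1)$-bit words as vertices. Each $N$-bit word is an edge from its prefix to its suffix. An Euler circuit with a chosen first edge spells a catalogue of the minimum length $2^N+N-1$, which we call a \emph{de Bruijn catalogue}. The offset of a word is its position in the circuit.

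\subsection{Concatenating necklaces}

Let $\rho^ty=y_{t+1}\cdots y_Ny_1\cdots y_t$. A \emph{necklace} is a word that is lexicographically least among its rotations. Its \emph{root} is the shortest word of which it is a power. A necklace equal to its root is a \emph{Lyndon word}. We use the following theorem of Sawada, Williams, and Wong (2016), which extends that of Fredricksen and Maiorana (1978).

\begin{theorem}[Necklace concatenation]
\label{thm:concat}
Let $\mathcal K$ be a nonempty set of binary necklaces of length $N$ that is closed under replacing a suffix by ones. Concatenate their roots, listing the necklaces in lexicographic order. The length-$N$ windows of the resulting cyclic word are the rotations of members of $\mathcal K$, each occurring once.
\end{theorem}

Write $\Start(y)$ for the total root length of the members of $\mathcal K$ smaller than $y$. If $y$ and the next member are Lyndon words with the same first $t$ letters, then
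\begin{equation}
 \rho^ty\text{ occurs at offset }\Start(y)+t.
 \label{eq:window}
\end{equation}
Throughout Sections~\ref{sec:debruijn}--\ref{sec:worst}, $N$ is sufficiently large and
\begin{equation}
 h=\lceil4\log N\rceil,\qquad k=2h,\qquad n=N-h .
 \label{eq:parameters}
\end{equation}
A \emph{$k$-factor} of a word consists of $k$ cyclically consecutive letters.

\section{The curve relating length and mean stretch}

\begin{theorem}[The length--stretch curve]
\label{thm:curve}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $2^N+N-1\le L\le N2^N$, with $\lambda=L/2^N$,
\[
 c\log\frac{2N}{\lambda}\le\Str^*(N,L)\le C\log\frac{2N}{\lambda}.
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:lower}. For large $N$, Proposition~\ref{prop:marker} gives the upper bound when $\lambda\ge\sqrt N$. When $\lambda<\sqrt N$, we have $\log N\le2\log(N/\lambda)$, and Theorem~\ref{thm:debruijn} gives it. The finitely many remaining pairs $(N,L)$ are absorbed in $C$.
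\end{proof}

In particular, a mean budget of $K$ changed digits forces $L\ge N2^{N-O(K)}$. With a constant budget, overlap saves only a constant factor over the plain list.

\subsection{Overlap forces changes}

The total influence of $f:\bits^N\to\bits$ is $\mathsf I(f)=\sum_i\Pr(f(X)\ne f(X^{\oplus i}))$. Friedgut's (1998) theorem gives an absolute $C_0>0$ with the following property (see O'Donnell, 2014, Section~9.6). For every $\varepsilon>0$, the function $f$ differs on at most an $\varepsilon$ fraction of inputs from a Boolean function of at most $2^{C_0\mathsf I(f)/\varepsilon}$ coordinates.

We also use Shearer's inequality (Chung et al., 1986), in the form applied to read-$k$ families by Gavinsky et al.\ (2015). If $Z$ is a random word in $\bits^m$ and each coordinate lies in at most $r$ of the sets $A_j$, then
\begin{equation}
 \sum_j\bigl(|A_j|-H(Z_{A_j})\bigr)\le r\bigl(m-H(Z)\bigr).
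 \label{eq:shearer}
\end{equation}

\begin{proposition}[The cost of overlap]
\label{prop:lower}
Let $P$ index a catalogue of length at most $L=\lambda2^N$, where $1\le\lambda\le N$. Then
\[
 \log(2N/\lambda)\le(400C_0+21)\,\Str(P).
\]
\end{proposition}
\begin{proof}
Put $R=N/\lambda$ and $K=\Str(P)\ge1$. The claim is immediate for $R<144$, so assume $R\ge144$. Choose a power of two $S$ with $N/(2\sqrt R)<S\le N/\sqrt R$, and put $F(x)=\lfloor P(x)/S\rfloor$. The values of $F$ lie below
\[
 \lceil L/S\rceil\le4\cdot2^N/\sqrt R\le2^N .
\]
Hence $F$ has $N$ binary digits $f_1,\ldots,f_N$, and $\sum_j\mathsf I(f_j)\le KN$.

Apply Friedgut's theorem to each nonconstant $f_j$ with $\varepsilon=\mathsf I(f_j)/(100K)$, and leave the constant digits unchanged. We obtain functions $g_j$ depending on coordinate sets $J_j$, with
\begin{equation}
 |J_j|\le D:=2^{100C_0K},\qquad
 \sum_j\Pr\bigl(f_j(X)\ne g_j(X)\bigr)\le N/100 .
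 \label{eq:juntas}
\end{equation}

\emph{Two nearby windows.} Given the uniform word $X$, choose $X'$ uniformly among words with $F(X')=F(X)$. Then $X'$ is also uniform. The displacement $\Delta=P(X')-P(X)$ satisfies $|\Delta|<S$. For each integer $t$,
\begin{equation}
 \Pr(\Delta=t)\le\E\,\frac1{|F^{-1}(F(X))|}=\frac{|\operatorname{im}F|}{2^N}\le\frac4{\sqrt R}.
 \label{eq:displacement}
\end{equation}
Both words are windows of one string, so $X'_i=X_{i+\Delta}$ whenever $i,i+\Delta\in[N]$. Let $\beta$ list the other $|\Delta|$ letters of $X'$. Then $H(\Delta,\beta)\le\log(2S)+S\le2S$.

Let $V$ consist of the coordinates lying in more than $100D$ of the sets $J_j$, so that $|V|\le N/100$. Define the free coordinates and the side information by
\[
 \Gamma=[N]\setminus\bigl(V\cup(V+\Delta)\bigr),\qquad
 Y=\bigl(\Delta,\beta,X_{[N]\setminus\Gamma}\bigr).
\]
Then $H(Y)\le2S+N/50$. The chain rule gives
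\[
 N-2S\le H(X\mid\Delta,\beta)\le\E(N-|\Gamma|)+H(X\mid Y),
\]
and therefore
\begin{equation}
 \E|\Gamma|-H(X\mid Y)\le2S .
 \label{eq:deficiency}
\end{equation}
We estimate $\Sigma=\sum_jI\bigl(g_j(X);g_j(X')\mid Y\bigr)$ in two ways.

\emph{The approximating digits are nearly independent.} Fix a value of $Y$. Then $g_j(X)$ is a function of $X$ on $A_j=J_j\cap\Gamma$, and $g_j(X')$ is a function of $X$ on $A'_j=(J_j+\Delta)\cap\Gamma$. Each coordinate of $\Gamma$ lies in at most $200D$ of the sets $A_j\cup A'_j$.

If $\Delta\notin J_j-J_j$, the sets $A_j,A'_j$ are disjoint. Under the conditional law, the information between the two digits is then at most
\[
 I(X_{A_j};X_{A'_j})\le|A_j\cup A'_j|-H(X_{A_j\cup A'_j}).
\]
For any other $j$ it is at most one. Apply~\eqref{eq:shearer} to $X_\Gamma$ and average over $Y$. Using~\eqref{eq:displacement}, \eqref{eq:deficiency}, and $|J_j-J_j|\le D^2$, we obtain
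\[
 \Sigma\le400DS+\frac{4ND^2}{\sqrt R}\le\frac{404D^2N}{\sqrt R}.
\]

\emph{The approximating digits are nearly equal.} Each fiber of $F$ has at most $S$ elements, so $H(F(X))\ge N-S$. By~\eqref{eq:juntas} and concavity of $h_2$, the vector $(g_j(X))_j$ has entropy at least $N-S-Nh_2(0.01)$. Since $f_j(X)=f_j(X')$, the probabilities $\Pr(g_j(X)\ne g_j(X'))$ have mean at most $0.02$. Thus
\begin{align*}
 \Sigma&\ge\sum_jH(g_j(X)\mid Y)-Nh_2(0.02)\\
 &\ge N\bigl(1-h_2(0.01)-h_2(0.02)-0.02\bigr)-3S\ge\tfrac34N-3S\ge\tfrac12N .
\end{align*}
The two estimates give $\sqrt R\le808D^2$, so $\log R\le400C_0K+20$. Since $K\ge1$, the claim follows.
\end{proof}

The proof uses only that $N$ of the stored digits form a one-to-one code for $\lfloor P/S\rfloor$. It therefore also applies to offsets stored in reflected Gray code.

\subsection{Long catalogues need only a marker}

With enough spare positions, a marker can select the rotation to be stored, as in prefix synchronization (Gilbert, 1960).

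\begin{proposition}[Marker catalogues]
\label{prop:marker}
For sufficiently large $N$ and $\sqrt N\le\lambda\le N$, some catalogue of length at most $\lambda2^N$ has an index with $\Str(P)\le4\log(N/\lambda)+18$.
\end{proposition}
\begin{proof}
Put $\ell=\lceil\log(8N/\lambda)\rceil$, so that $2^\ell\le16\sqrt N$. Let $S$ be the power of two in $[2N,4N)$. For each word $y$ beginning with $0^\ell$, write $yy$ in a slot of length $S$ whose number is the binary value of $y$. These slots occupy at most $4N2^{N-\ell}\le\lambda2^{N-1}$ bits.

Let $t(x)$ be the least $t\ge0$ for which $\rho^tx$ begins with $0^\ell$, or $\infty$ if there is none. If $t(x)$ is finite, locate $x$ at position $N-t(x)$ in the slot of $\rho^{t(x)}x$. The other words have density at most $(1-2^{-\ell})^{\lfloor N/\ell\rfloor}\le N^{-2}$. Append them one by one. The total length is at most $\lambda2^N$, and offsets have at most $2N$ digits.

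If $t(x)=t(x^{\oplus i})<\infty$, the two offsets differ in one digit. If $t(x)<t(x^{\oplus i})$, then $i$ is one of the $\ell$ coordinates of the marker chosen for $x$. By symmetry, $\Pr(t(X)\ne t(X^{\oplus I}))\le2\ell/N$. Hence $\Str(P)\le1+2N(2\ell/N+N^{-2})\le4\ell+2$.
\end{proof}

\section{A de Bruijn catalogue with logarithmic mean stretch}
\label{sec:debruijn}

At minimum length no slot can be padded and no word can be repeated. We start from the lexicographic list of necklaces and define a rounded rank that changes in few digits along a typical edge. Removing at most two necklaces from each short stretch of the list makes the true offsets follow this rank. The removed necklaces are chosen so that they can be reinserted at a single place.

The rank is that of enumerative coding (Cover, 1973), with finite-precision weights as in Immink (1997). The removal rule uses the feedback principle of sigma--delta modulation.

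\begin{theorem}[Logarithmic mean stretch at minimum length]
\label{thm:debruijn}
For all sufficiently large $N$, there is a de Bruijn catalogue of order $N$ whose index satisfies $\Str(P)\le75\log N$.
\end{theorem}

\subsection{A rounded rank}

Call $y\in\bits^N$ \emph{strict} if it begins with $00$ and its initial $k$-factor is strictly smaller than the $k$-factors at all other positions. Strict words are Lyndon. A necklace that is not strict either avoids $00$ or repeats its initial $k$-factor. By Lemma~\ref{lem:repeat}, the number of such necklaces is at most
\begin{equation}
 3^{\lceil N/2\rceil}+(N-1)2^{N-k}\le N2^{N-k}.
 \label{eq:nonstrict}
\end{equation}
Fix two tails of length $h$,
\[
 \tau_0=1^{h-4}1101,\qquad\tau_1=1^{h-4}0101,
\]
and give each word a weight:
\[
 \omega(y)=\begin{cases}
 0,&y\text{ is not strict, or ends in }\tau_0,\\
 \lfloor N/2\rfloor,&y\text{ is strict and ends in }\tau_1,\\
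 N,&\text{otherwise}.
 \end{cases}
\]
Let $W(q)$ be the total weight of the words with prefix $q$. Let $\widetilde W(q)$ be $W(q)$ rounded down to a multiple of $2^{\max(0,N-|q|-k)}$. For $p\in\bits^n$, define the target offset
\begin{equation}
 \Tgt(p)=\sum_{j:\,p_j=1}\widetilde W(p_1\cdots p_{j-1}0).
 \label{eq:target}
\end{equation}
For $p\ne1^n$, write $p^+$ for its lexicographic successor.

\begin{lemma}[Accuracy and locality of the target]
\label{lem:target}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\sum_{p\ne1^n}|\Tgt(p^+)-\Tgt(p)-W(p)|\le N2^{N-k}$.
\item Let $y,y'$ be strict words that differ only at a position $i>k$, and let $p,p'$ be their prefixes of length $n$. Then $\Tgt(p')-\Tgt(p)=2^em$ for integers $e\ge0$ and $|m|\le N2^{2k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write $p=q01^a$, so that $p^+=q10^a$. Then
\[
 \Tgt(p^+)-\Tgt(p)=\widetilde W(q0)-\sum_{b=0}^{a-1}\widetilde W(q01^b0).
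\]
With $W$ in place of $\widetilde W$, the right side equals $W(p)$. As $p$ varies, a word ending in zero occurs at most once as $q0$ and at most once as $q01^b0$. There are $2^{j-1}$ such words of length $j$, each with rounding error at most $2^{N-j-k}$. Summing over $j\le n$ proves (i).

For (ii), assume $i\le n$, since otherwise $p=p'$. The terms of~\eqref{eq:target} with $j<i$ agree for $p$ and $p'$. Let $i+k\le j\le n$, and complete $p_1\cdots p_{j-1}0$ and $p'_1\cdots p'_{j-1}0$ by the same suffix. Every $k$-factor covering position $i$ lies within positions $2,\ldots,j-1$. In the two completions these are factors of $y$ and $y'$ respectively, so they exceed the common initial $k$-factor. All other $k$-factors, the first two letters, and the tails agree. The completions therefore have equal weight, and the $j$th terms agree.

Only terms with $i\le j<i+k$ remain. Each is a multiple of $2^e$, where $e=\max(0,N-i-2k+1)$. Since $W(q)\le N2^{N-|q|}$, their sum for either word lies in $[0,N2^{N-i+1}]$. This bounds $|m|$ as claimed.
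\end{proof}

\subsection{Deferring necklaces}

The \emph{block} $p\in\bits^n$ consists of the necklaces with prefix $p$. It is \emph{flexible} if $p\tau_1$ is strict. Process the blocks in lexicographic order, either keeping or deferring each necklace. Let $\Len(p)$ be the total root length kept in earlier blocks, and put $\Drift(p)=\Len(p)-\Tgt(p)$. In block $p$:
\begin{itemize}
\item defer $p\tau_0$ if it is a necklace;
\item defer $p\tau_1$ if the block is flexible and $\Drift(p)\ge0$;
\item keep every other necklace.
\end{itemize}

\begin{lemma}[Reassembly]
\label{lem:reassembly}
The kept necklaces satisfy the hypothesis of Theorem~\ref{thm:concat}. There are a de Bruijn catalogue, an offset $z$ of the kept cycle, and an integer $\Lambda$ such that the word at offset $a$ of the kept cycle has catalogue offset $a$ if $a<z$, and $a+\Lambda$ otherwise.
\end{lemma}
\begin{proof}
A suffix can be replaced by ones by repeatedly changing the last zero. By Lemma~\ref{lem:moves}(a), each step gives a necklace. That necklace ends in $11$ or equals $0^{N-1}1$, so it is kept. The kept cycle is thus a closed trail in the de Bruijn graph.

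The rotations of a single necklace also form a closed trail. If two necklaces differ in one position, their trails share a vertex: rotate that position to the end. A deferred $p\tau_1$ differs in one position from $p\tau_0$, which is a necklace by Lemma~\ref{lem:moves}(c) and is therefore deferred. By Lemma~\ref{lem:moves}(b), clearing the ones of $p$ from left to right joins any deferred $p\tau_0$ to $0^n\tau_0$ through deferred necklaces.

The rotations of the deferred necklaces consequently form a connected subgraph in which indegrees equal outdegrees. Take an Euler circuit of this subgraph, and let $\Lambda$ be its length. This circuit and the kept cycle partition the edges of a connected graph, so they share a vertex. Insert the circuit immediately before an edge of the kept cycle that leaves this vertex, and let $z$ be that edge's offset.
\end{proof}

Let $y^*$ be the kept necklace whose root covers offset $z$. Call a block $p$ \emph{regular} if all its necklaces are strict, it is flexible, $|\Drift(p)|<2N$, and $p$ and $y^*$ have different prefixes of length $k$.

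\begin{lemma}[Most blocks follow the target]
\label{lem:drift}
At most $23N2^{N-k}$ nonempty blocks are not regular.
\end{lemma}
\begin{proof}
By~\eqref{eq:nonstrict}, at most $N2^{N-k}$ blocks contain a necklace that is not strict. At most $2^{n-k}$ blocks share their first $k$ letters with $y^*$.

Next suppose that block $p$ is nonempty, that all its necklaces are strict, and that $p$ avoids $1^{h-4}$. We show that $p\tau_1$ is a necklace, which makes the block flexible. A rotation starting in the tail begins with $1$ or $01$, whereas $p$ begins with $00$. Any other nontrivial rotation begins with a proper suffix $s$ of $p$, and $s$ is at least the prefix of $p$ of the same length. If they are equal, strictness gives $|s|<k$. The rotation then continues with $1^{h-4}$, while $p\tau_1$ continues with a smaller factor of $p$. This proves the assertion. At most $N2^{n-h+4}=16N2^{N-k}$ words $p$ contain $1^{h-4}$.

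It remains to count flexible blocks with large drift. For flexible $p$, put $\sigma(p)=-\lfloor N/2\rfloor$ if $\Drift(p)\ge0$, and $\sigma(p)=\lceil N/2\rceil$ otherwise. For other $p$, put $\sigma(p)=0$. The strict necklaces kept in block $p$ have total length $W(p)+\sigma(p)$. By~\eqref{eq:nonstrict} and Lemma~\ref{lem:target}(i),
\[
 \Drift(p^+)=\Drift(p)+\sigma(p)+\eta(p),\qquad
 \sum_{p\ne1^n}|\eta(p)|\le2N^22^{N-k}.
\]
Consider the potential $\max(|\Drift|-N,0)$, which is zero at $0^n$. Adding $\sigma(p)$ never raises it. If $p$ is flexible and $|\Drift(p)|\ge2N$, adding $\sigma(p)$ lowers it by at least $\lfloor N/2\rfloor$. Adding $\eta(p)$ raises it by at most $|\eta(p)|$. The last block $1^n$ is not flexible. So at most $2N^22^{N-k}/\lfloor N/2\rfloor\le5N2^{N-k}$ flexible blocks have $|\Drift(p)|\ge2N$. The four counts sum to at most $23N2^{N-k}$.
\end{proof}

\subsection{Counting changed digits}

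\begin{proof}[Proof of Theorem~\ref{thm:debruijn}]
Let $P$ be the index of the catalogue in Lemma~\ref{lem:reassembly}. Call a word $x$ \emph{regular} if both of the following hold:
\begin{itemize}
\item $x=\rho^ty$, where $0\le t\le n$ and $y\ne p1^h$ is a kept necklace in a regular block $p$;
\item the $N$-digit expansion of $P(x)$ has no run of $h$ equal digits.
\end{itemize}
A block accounts for at most $N2^h$ words, so irregular blocks account for a fraction at most $23N^22^{-h}$. The three tails $\tau_0,\tau_1,1^h$ account for at most $3N2^{-h}$, and the restriction on $t$ for at most $h/N$. Since $P$ is a bijection onto the $N$-digit integers, long runs account for at most $2N2^{-h}$. For large $N$, the fraction of irregular words is at most $2h/N$.

Let $x=\rho^ty$ be regular. The necklace $p1^h$ is kept and exceeds $y$, so the next kept necklace lies in block $p$ and is Lyndon. By~\eqref{eq:window}, the offset of $x$ in the kept cycle is $\Start(y)+t$. It lies within the root of $y$, and it differs from $\Tgt(p)$ by at most $N2^h+2N\le N2^{h+1}$.

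Each regular word has a least $k$-factor at a unique position. Call an edge $\{x,x'\}$ \emph{aligned} if both ends are regular and the flipped coordinate lies in the least $k$-factor of neither. A uniform edge fails to be aligned with probability at most $4h/N+2k/N=8h/N$.

On an aligned edge, each of the two least factors occurs unchanged in the other word. By uniqueness they occupy the same position. The necklaces $y,y'$ of $x,x'$ therefore differ at a single position $i>k$. Necklaces with their common prefix of length $k$ form a lexicographic interval that omits $y^*$, so the two offsets lie on the same side of $z$. Lemma~\ref{lem:target}(ii) now gives
\[
 P(x')-P(x)=2^em+m',\qquad |m|,|m'|<2^b,\qquad b=2k+\lceil\log N\rceil+1 .
\]
By Lemma~\ref{lem:carry}, the residue of $P(x)+2^em=P(x')-m'$ modulo $2^N$ is within Hamming distance $b+h$ of both offsets. An aligned edge thus changes at most $2(b+h)$ digits, and any edge changes at most $N$. Hence
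\[
 \Str(P)\le2(b+h)+8h\le74\log N+22 .\qedhere
\]
\end{proof}

At most $2^{n+1}$ necklaces are deferred, out of at least $2^N/N$. All but a $2N^{-3}$ fraction therefore stay in lexicographic order.

\section{The cost of the unmodified lexicographic order}
\label{sec:lex}

Let $P_{\rm lex}$ be the index obtained from Theorem~\ref{thm:concat} when every necklace is kept. This is the index examined by Wu (2026). Along a constant fraction of edges, its offset difference nearly determines a long prefix of the necklace. Too many differences then arise for most of them to involve few digits.

\begin{theorem}[Linear mean stretch]
\label{thm:lex}
As $N\to\infty$, $\Str(P_{\rm lex})=\Theta(N)$.
\end{theorem}
\begin{proof}
Only the lower bound needs proof. A word is Lyndon exactly when each proper nonempty suffix is strictly greater than the prefix of the same length (Lothaire, 1997, Section~5.1).

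For $u\in\bits^m$, let $\Ext(u)$ consist of the $z\in\bits^m$ such that every nonempty suffix of $z$, including $z$, is strictly greater than the prefix of $u$ of the same length. If $q$ is a Lyndon word with prefix $u$ and $|z|=m$, then $qz$ is Lyndon exactly when $z\in\Ext(u)$. If $u<u'$ have length $m$ and $u'$ is Lyndon, then $\Ext(u')\subseteq\Ext(u)$ and $u'\in\Ext(u)\setminus\Ext(u')$. Hence $u\mapsto|\Ext(u)|$ is injective on Lyndon words of length $m$.

\emph{Offset differences.} Let $y$ be a Lyndon word of length $N$ beginning with $00$. Call $i\in[2N/3,3N/4]$ \emph{clean} for $y$ if $y_iy_{i+1}=01$ and the prefixes $q$ and $u$ of lengths $i-1$ and $N-i$ are both Lyndon. Write $y=q01z$ and $y'=q11z$.

The words $q1$, $q01$, and $q11$ are Lyndon, and the last two have the same Lyndon completions to length $N$. So $y'$ is Lyndon. The Lyndon words in $[y,y')$ are those of the form $q01z'$ with $z'\ge z$, those beginning with $q10$, and those of the form $q11z'$ with $z'<z$. They are as numerous as the Lyndon words beginning with $q1$, of which there are $|\Ext(u)|$. A periodic necklace in $[y,y')$ begins with $q$ and is determined by its period. Thus
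\[
 0\le\Start(y')-\Start(y)-N|\Ext(u)|\le N^2 .
\]

Call an integer \emph{sparse} if it is the difference of two $N$-digit integers at Hamming distance at most $N/100$. There are at most $2^{(h_2(0.01)+0.01)N}\le2^{N/10}$ sparse integers. For fixed $i$, the difference $\Start(y')-\Start(y)$ can therefore be sparse for at most $(N^2+1)2^{N/10}$ prefixes $u$. Since $|u|\ge N/4$, this leaves at most $(N^2+1)2^{0.85N}$ words $y$. Over all rotations and all $i$, these account for an $o(1)$ fraction of edges.

\emph{Clean positions are common.} Put $\ell=\lfloor\frac12\log N\rfloor$. With probability $1-o(1)$, a uniform word has three properties.
\begin{enumerate}[label=(\alph*)]
\item Its $k$-factors are distinct. This follows from Lemma~\ref{lem:repeat}.
\item It has between one and $N^{2/3}$ cyclic occurrences of $0^\ell$. Use disjoint intervals for the lower bound and Markov's inequality for the upper bound.
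\item Every rotation $y$ has at least $N/600$ indices $i\in[2N/3,3N/4]$ with $y_{i-1}y_iy_{i+1}=101$ and $y_{N-i}=1$. Multiples of three give $N/36+O(1)$ independent trials of probability $1/16$, so Chernoff's bound and a union bound apply.
\end{enumerate}
Let $y$ be the least rotation of such a word. Suppose a prefix $y_1\cdots y_j$ ends in one and is not Lyndon. Because $y$ is a necklace, some proper nonempty suffix of that prefix equals a prefix of $y$. This suffix is shorter than $k$ by (a). It begins with $0^\ell$, since $y$ does and the suffix contains a one. By (b), there are at most $kN^{2/3}$ such $j$. By (c), $y$ has at least $N/700$ clean positions.

Finally, \eqref{eq:window} gives $P_{\rm lex}(\rho^ty)=\Start(y)+t$ whenever $t\le n$, $y$ does not end in $1^h$, and $y$ and its successor are Lyndon. These conditions fail for an $o(1)$ fraction of words. On at least a $1/700-o(1)$ fraction of edges, the offsets thus differ by an integer $\Start(y')-\Start(y)$ that is not sparse. Each such edge changes more than $N/100$ digits.
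\end{proof}

\section{Worst-case updates near the minimum length}
\label{sec:worst}

Both preceding constructions can change many digits when the selected rotation changes. If $N$ is a power of two, we can avoid selecting a rotation.

We use Theorem~1 of Berger et al.\ (2022). For $w\le t$, it provides bijections $\phi_A:[w]\to A$, one for each $w$-element subset $A$ of a $t$-element universe, such that exchanging one element of $A$ changes $O(\log w\log(wt))$ values of $\phi_A$. The halving step below is the one used by Games and Chan (1983), and the averaging over groups is due to Hoeffding (1963).

\begin{theorem}[Polylogarithmic worst case]
\label{thm:worst}
For every sufficiently large power of two $N$, some catalogue of length $8\cdot2^N$ has an index with $U(P)=O(\log^5N)$. Every index of a catalogue of this length has $U(P)=\Omega(\log N)$.
\end{theorem}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower}.

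\emph{A summary of the word.} Put $n_j=N/2^j$, and choose $J$ with $2k\le n_J<4k$. Treat words as periodic sequences on the integers. Starting from $a^0=x$, define for $1\le j\le J$
\[
 a^j_i=a^{j-1}_i\oplus a^{j-1}_{i+n_j},\qquad
 v^j_i=\begin{cases}a^{j-1}_i,&a^j_i=0,\\ a^{j-1}_i\oplus a^{j-1}_{i^-},&a^j_i=1,\end{cases}
\]
where $i^-$ is the largest integer below $i$ at which $a^j$ is one. Both sequences have period $n_j$; in the second case of $v^j$, a shift by $n_j$ complements both terms. The pair $(a^j,v^j)$ leaves at most two possibilities for $a^{j-1}$. Flipping one bit of $x$ changes one letter of $a^j$ per period. It can change $v^j$ only there and at the next one of $a^j$.

Name each position $i$ modulo $n_j$ by the $k$-factor of $a^j$ starting there, provided that this factor starts nowhere else. Otherwise name it by the number $i$. The names form an $n_j$-element set $A$ in a universe of size $2^k+N$. A flip alters $k$ factors. Each of their old and new values changes the uniqueness of at most one unaltered factor. So at most $3k$ names change.

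Let $\Phi_j(x)$ list the letters of $v^j$ at the positions named $\phi_A(1),\ldots,\phi_A(n_j)$. A flip changes $O(k\log^2N)$ of its letters. Concatenate $\Phi_1,\ldots,\Phi_J$ and pad with zeros to obtain $\Phi(x)\in\bits^N$. Then a flip changes $O(\log^4N)$ letters of $\Phi$. Given $\Phi(x)$, the word $a^j$ determines $v^j$. Working down from $a^J$ shows that each fiber of $\Phi$ has at most $2^{n_J}2^J\le N2^{4k}$ elements.

Call $x$ \emph{generic} if, for each $1\le j\le J$, the $k$-factors of $a^j$ are distinct. A generic word is aperiodic, its rotations are generic, and $\Phi$ is constant on them. Each $a^j$ is uniform when $x$ is, so Lemma~\ref{lem:repeat} leaves at most $2^N/N$ nongeneric words.

Make one record $yy$ for each generic necklace $y$, and one record $x$ for each nongeneric word. The records contain every word and have total length at most $3\cdot2^N$. Let $w(z)$ be the total length of the records with summary $z$. Then $w$ has mean at most $3$ on $\bits^N$, and $w\le M:=2N^22^{4k}$.

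\emph{Packing the records.} Let $g$ be the least power of two that is at least $NM$. Let $b$ be the least power of two with $Q:=2^b\ge Ng^2$. Then $b=O(\log N)$, $b$ divides $N$, and $g$ divides $Q$. Split $z\in\bits^N$ into $r=N/b$ digits in $\mathbb Z_Q$. For independent uniform permutations $\pi_2,\ldots,\pi_r$ of $\mathbb Z_Q$, put
\[
 G(z)=\bigl(z_2-\pi_2(z_1),\ldots,z_r-\pi_r(z_{r-1})\bigr).
\]
One bit of $z$ affects at most $2b$ bits of $G(z)$.

Fix an element of $\mathbb Z_Q^{r-1}$. Its fiber has one word for each value of $z_1$. List these $Q$ words in uniformly random order as the rows of an array. The $r$ columns are independent uniform permutations of $\mathbb Z_Q$. Relative to independent uniform words, any $g$ specified rows therefore have density at most
\[
 \prod_{i<g}(1-i/Q)^{-r}\le\exp(rg^2/Q)\le\mathrm e .
\]
Let $\bar w$ be the mean of $w$ over the fiber, and divide the rows into groups of $g$. Convexity and the inequality $\mathrm e^s\le1+(\mathrm e-1)s$ on $[0,1]$ give
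\[
 \E\exp(g\bar w/M)\le\mathrm e\,\bigl(1+3(\mathrm e-1)/M\bigr)^g\le\exp(1+6g/M).
\]
Thus $\Pr(\bar w>8)\le\mathrm e^{1-2N}<2^{-N}$. For some choice of the permutations, the records of every fiber have total length at most $8Q$.

Give each value of $G$ a slot of length $8Q$, numbered by its $N-b$ bits, and write its records there. The catalogue has length $8\cdot2^N$. Locate each word in its own record. Its offset consists of $G(\Phi(x))$ followed by $b+3$ further digits, so $U(P)=O(b\log^4N)=O(\log^5N)$.
\end{proof}

\section{What the catalogue bounds establish}

A shortest catalogue can be addressed with exactly $N$ bits, as many as a coordinate description uses. The two differ in maintenance. The description changes one bit per acquired fact, while the best catalogue index changes $\Theta(\log N)$ on average. The linear cost of the classical sequence comes from its particular order. The logarithmic cost comes from overlap, and no ordering removes it.

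\subsection{Questions left open}
\begin{enumerate}[itemsep=3pt]
\item \emph{Worst case at minimum length.} For de Bruijn catalogues, our bounds place the optimal $U$ only between $\Omega(\log N)$ and $N$. Theorem~\ref{thm:worst} needs both a constant factor of spare length and a power of two.
\item \emph{History-dependent offsets.} Proposition~\ref{prop:lower} does not cover a learner that chooses among repeated occurrences according to its past.
\item \emph{The leading constant.} We do not know whether $\Str^*(N,2^N+N-1)/\log N$ converges.
\end{enumerate}

\appendix
\section{Elementary facts about words and carries}

\begin{lemma}[Repeated factors]
\label{lem:repeat}
In a uniform binary word of length $m\ge2k$, the $k$-factors at two specified distinct positions agree with probability $2^{-k}$.
\end{lemma}
\begin{proof}
After a rotation, agreement consists of the equations $x_j=x_{j+t}$ for $j\in[k]$, with $t\ne0$ modulo $m$. A cycle among these equations would place a whole coset of a nontrivial subgroup of $\mathbb Z_m$ inside $[k]$. This is impossible for $k\le m/2$, so the $k$ equations are independent.
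\end{proof}

The first two moves below are standard in cycle joining (see Gabric et al., 2018).

\begin{lemma}[Moves that preserve necklaces]
\label{lem:moves}
Let $y$ be a necklace of length $N\ge6$. Each of the following changes, when applicable, gives a necklace:
\begin{enumerate}[label=(\alph*)]
\item changing the last zero to one;
\item changing the first one to zero;
\item changing the ending $0101$ to $1101$, if $y$ begins with $00$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y'$ be the result and $j$ the changed position. In (a) and (c), consider the rotation starting at position $i$, where $2\le i\le j$. Its prefix of length $j-i+1$ is strictly greater in $y'$ than in $y$. In $y$ it was already at least $y_1\cdots y_{j-i+1}$, which is unchanged. So this rotation of $y'$ exceeds $y'$. In (a), later rotations begin with one, while $y'$ begins with zero or equals $1^N$. In (c), later rotations begin with $1$ or $01$, while $y'$ begins with $00$.

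For (b), a necklace other than $0^N$ ends in one and begins with a longest cyclic run of zeros, possibly empty. Hence $y'$ equals $0^N$ or begins with its unique longest such run.
\end{proof}

\begin{lemma}[Short carries]
\label{lem:carry}
Suppose the $N$-digit expansion of $a$ has no run of $h$ equal digits. For integers $e\ge0$ and $|m|<2^b$, the numbers $a$ and $(a+2^em)\bmod2^N$ differ in at most $b+h$ digits.
\end{lemma}
\begin{proof}
Digits below position $e$ do not change. Beyond the next $b$ positions, only a single carry or borrow propagates. A carry stops at the first zero and a borrow at the first one, so either affects at most $h$ further digits.
\end{proof}

\section*{References}
\begingroup\small
\newcommand{\entry}{\par\noindent\hangindent=1.5em\hangafter=1 }

\entry Benjamini, I., Cohen, G., \& Shinkar, I. (2016). Bi-Lipschitz bijection between the Boolean cube and the Hamming ball. \emph{Israel Journal of Mathematics}, 212, 677--703.

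\entry Berger, A., Kuszmaul, W., Polak, A., Tidor, J., \& Wein, N. (2022). Memoryless worker-task assignment with polylogarithmic switching cost. In \emph{Proceedings of ICALP 2022}. arXiv:2008.10709.

\entry Boczkowski, L., \& Shinkar, I. (2019). On mappings on the hypercube with small average stretch. arXiv:1905.11350.

\entry Chung, F. R. K., Graham, R. L., Frankl, P., \& Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory, Series A}, 43, 23--37.

\entry Cover, T. M. (1973). Enumerative source encoding. \emph{IEEE Transactions on Information Theory}, 19, 73--77.

\entry de Bruijn, N. G. (1946). A combinatorial problem. \emph{Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen}, 49, 758--764.

\entry Fredricksen, H., \& Maiorana, J. (1978). Necklaces of beads in $k$ colors and $k$-ary de Bruijn sequences. \emph{Discrete Mathematics}, 23, 207--210.

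\entry Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18, 27--35.

\entry Gabric, D., Sawada, J., Williams, A., \& Wong, D. (2018). A framework for constructing de Bruijn sequences via simple successor rules. \emph{Discrete Mathematics}, 341, 2977--2987.

\entry Games, R. A., \& Chan, A. H. (1983). A fast algorithm for determining the complexity of a binary sequence with period $2^n$. \emph{IEEE Transactions on Information Theory}, 29, 144--146.

\entry Gavinsky, D., Lovett, S., Saks, M., \& Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures \& Algorithms}, 47, 99--108.

\entry Gilbert, E. N. (1960). Synchronization of binary messages. \emph{IRE Transactions on Information Theory}, 6, 470--477.

\entry Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

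\entry Immink, K. A. S. (1997). A practical method for approaching the channel capacity of constrained channels. \emph{IEEE Transactions on Information Theory}, 43, 1389--1399.

\entry Kahn, J., Kalai, G., \& Linial, N. (1988). The influence of variables on Boolean functions. In \emph{Proceedings of FOCS 1988} (pp.\ 68--80).

\entry Khot, S., \& Naor, A. (2006). Nonembeddability theorems via Fourier analysis. \emph{Mathematische Annalen}, 334, 821--852. Numbering follows arXiv:math/0510547.

\entry Kociumaka, T., Radoszewski, J., \& Rytter, W. (2016). Efficient ranking of Lyndon words and decoding lexicographically minimal de Bruijn sequence. \emph{SIAM Journal on Discrete Mathematics}, 30, 2027--2046.

\entry Krauthgamer, R., \& Rabani, Y. (2009). Improved lower bounds for embeddings into $L_1$. \emph{SIAM Journal on Computing}, 38, 2487--2498.

\entry Lothaire, M. (1997). \emph{Combinatorics on words}. Cambridge University Press.

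\entry Mitchell, C. J., Etzion, T., \& Paterson, K. G. (1996). A method for constructing decodable de Bruijn sequences. \emph{IEEE Transactions on Information Theory}, 42, 1472--1478.

\entry O'Donnell, R. (2014). \emph{Analysis of Boolean functions}. Cambridge University Press.

\entry Sawada, J., Williams, A., \& Wong, D. (2016). Generalizing the classic greedy and necklace constructions of de Bruijn sequences and universal cycles. \emph{Electronic Journal of Combinatorics}, 23(1), P1.24.

\entry Wu, Y. (2026). Representational acquisition under bounded resources. arXiv:2603.21736.
\par\endgroup

\end{document}
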